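# Pricing Around Forbidden Cycles in Capped Barter Exchanges

Claude

*Autonomous unpublished manuscript*

## Abstract

Branch-and-price solvers for barter exchanges find improving cycles by Bellman-Ford search. That search returns some negative cycle within the length cap, but it cannot be told to skip a particular one, so solvers built on it have given up branching on cycles. We ask what it costs to forbid $k$ cycles. The problem is known to be NP-hard when $k$ is unbounded, and the evident algorithm needs up to $L^k$ searches for cap $L$. We remove the cap from the exponential term. For every fixed $\varepsilon>0$, our deterministic algorithm takes $(3+\varepsilon)^k$ times polynomial time, and a variant takes $2^k$ times polynomial time when there is no cap. Thus logarithmically many negative cycles can be listed in polynomial time. Unless FPT = W[1], this order cannot be improved. The algorithm also prices capped chains, and finds shortest simple paths, in time single-exponential in the number of negative cycles, however long those cycles are.

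## 1 Introduction

In a kidney exchange, patients with incompatible living donors trade donors along cycles and chains. Choosing the best disjoint set of trades is NP-hard. A leading exact method is *branch and price* (Abraham, Blum, and Sandholm 2007). It keeps a small set of trades in memory and repeatedly solves a *pricing problem* to find another worth adding.

Glorie et al. (2014) and Plaut, Dickerson, and Sandholm (2016a) price cycles in polynomial time by searching for negative cycles in a reweighted graph. This forces a change elsewhere in the solver. Abraham et al. branched on whether a given cycle is used. The faster pricer may return a cycle that a branch has just excluded, and then it says nothing about the others. Plaut et al. (2016a, Appendix C) record this incompatibility and, like Glorie et al., branch on edges instead.

In this paper, we ask how severe the incompatibility is. *If $k$ cycles are forbidden, how hard is it to find a different negative cycle within the cap?* We show that the cost is single-exponential in $k$ and polynomial in everything else, including the cap (Theorems 1 and 2). It cannot be subexponential in $k$ unless FPT = W[1] (Theorem 3). To our knowledge, the problem was not previously known to be fixed-parameter tractable in $k$, even without a cap.

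The answer also applies to chains. The counterexample of Plaut et al. (2016a) shows that a single negative loop can mislead Bellman-Ford chain pricing. We price chains exactly at a cost of a constant factor per negative loop (Corollary 3).

These are worst-case results for caps that are part of the input. For a cycle cap of 3, all cycles can simply be enumerated. We report no experiments.

## 2 Preliminaries

An exchange is a directed graph $G=(V,E)$ on $n$ vertices, without self-loops or parallel edges. The vertices are patient-donor pairs $P$ and altruists $A$, and altruists have no incoming edges. Each edge has a weight $w(u,v)$. A *matching* consists of disjoint cycles with at most $L$ vertices and *chains*, which are paths with at most $K$ vertices that start at an altruist. Cycles and paths never repeat a vertex, while walks may. We identify a cycle or path with its edge set.

Given dual values $\delta_u$ from the linear relaxation, the *reduced weight* of an edge is $r(u,v)=\delta_u-w(u,v)$. A cycle has positive price exactly when it is *negative*, that is, when its total reduced weight is below zero. A chain is treated as a cycle by adding an edge of weight $w=0$ back to its altruist. We allow arbitrary rational reduced weights.

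The *restricted pricing problem* takes $G$, $r$, a cap $L\le n$, and a list $\mathcal F$ of $k$ *forbidden* cycles. A cycle is *new* if it is negative, has at most $L$ edges, and is not in $\mathcal F$. The task is to return a new cycle or report that none exists. The problem is *uncapped* if $L=n$. We assume that every forbidden cycle is negative and has at most $L$ edges, since the others can be dropped from the list.

The notation $O^*(\cdot)$ hides factors polynomial in the input size. Their degree may depend on a fixed constant $\varepsilon$, but not on $k$, $L$, or $K$.

## 3 Branching on Cycles

In this section, we review how restricted pricing arises and what is known about it.

### Branch and price

Suppose the solver branches on the variable $x_C$ of a cycle $C$. In the branch $x_C=1$, the vertices of $C$ are deleted, which is harmless. In the branch $x_C=0$, the cycle becomes forbidden. So $k$ counts the branches of the second kind above the current node. Regenerating forbidden columns is a familiar difficulty in column generation (Barnhart et al. 1998).

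The classical remedy is to rank solutions from best to worst (Yen 1971; Lawler 1972). It is unavailable here, because finding the most negative cycle is already NP-hard. Indeed, Khachiyan et al. (2008) proved that deciding whether a list of negative cycles can be extended is NP-complete. Their list grows with the instance.

### Deleting edges

Call a closed walk *safe* if it misses at least one edge of every forbidden cycle. A closed walk decomposes into cycles. Hence a safe negative closed walk with at most $L$ edges contains a new cycle. Conversely, every new cycle is safe.

One can therefore delete an edge from each forbidden cycle in every possible way and run $L$ steps of Bellman-Ford from each source. This takes time $O^*(L^k)$, the best prior bound in terms of $k$ that we know. Only one of these deletions may work.

**Example 1.** *A* ring *with ports $x_1,\dots,x_N$ is the cycle $\langle x_1^{\rm out},x_1^{\rm in},\dots,x_N^{\rm out},x_N^{\rm in}\rangle$. Each edge $(x_i^{\rm out},x_i^{\rm in})$ has reduced weight $-1$, and the others have reduced weight $0$. Forbid $k\ge2$ disjoint rings with $N\ge 2$ ports each. Join them in a circle by zero-weight edges from $x_1^{\rm out}$ in each ring to $x_1^{\rm in}$ in the next. With no cap, there is exactly one new cycle, and it uses all but one edge of every ring.*

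### Other parameters

Color coding and its successors find minimum-weight paths in time exponential in the cap (Alon, Yuster, and Zwick 1995; Nederlof 2025). The closest work to ours is by Király (2014), who considers graphs in which every negative cycle has two edges. These cycles form trees, and he computes shortest paths in time $O(2^{k_0}n^4)$ when there are $k_0$ trees. He shows that a shortest path meets each tree in one segment and then runs a dynamic program over subsets. Our uncapped algorithm follows that pattern. The results are incomparable: his trees may contain many negative cycles, while our cycles may be long and may overlap arbitrarily. The cap requires a different argument.

## 4 Efficiently Solving the Restricted Pricing Problem

**Theorem 1.** *For every fixed $\varepsilon>0$, the restricted pricing problem can be solved deterministically in time $O^*((3+\varepsilon)^k)$.*

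**Theorem 2.** *The uncapped restricted pricing problem can be solved deterministically in time $O^*(2^k)$.*

We first make the forbidden cycles disjoint. We then show that a new cycle with the fewest edges uses each forbidden cycle only within a limited window. The search needs to remember a deleted edge only while the corresponding window is open. Many windows can be open at once, but the combined difficulty of guessing their deleted edges telescopes to a polynomial.

### Making the forbidden cycles disjoint

The first step partitions cycles by where they diverge, in the spirit of Yen (1971).

**Lemma 1.** *Let $\mathcal H$ be a set of $m\ge1$ cycles through a common vertex. In polynomial time, one can find at most $m$ subgraphs of $G$ such that every cycle of $G$ lies in one of them and each contains at most one member of $\mathcal H$.*

*Proof.* If $m=1$, return $G$. Otherwise, follow the members of $\mathcal H$ from the common vertex to the first vertex $u$ at which they do not all leave by the same edge. Let $e_1,\dots,e_d$ be the edges by which they leave, with $m_i$ members using $e_i$. Let $G_i$ be $G$ with all $e_j$, $j\ne i$, deleted. A cycle uses at most one edge out of $u$, so it lies in some $G_i$. Also, $G_i$ contains exactly $m_i<m$ members of $\mathcal H$. Recursing gives at most $\sum_i m_i=m$ subgraphs. □

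Whenever two forbidden cycles share a vertex, apply Lemma 1 to that pair. In each resulting subgraph, keep the forbidden cycles that survive. This gives a binary search tree in which a leaf at depth $j$ has at most $k-j$ forbidden cycles. For $c\ge2$,

$$\sum_{\text{leaves}}c^{\,k-j}\le c^k\sum_{\text{leaves}}2^{-j}\le c^k.$$

It therefore suffices to prove both theorems when *the forbidden cycles are vertex-disjoint*. We assume this for the rest of the section. We also assume $k\ge1$, since otherwise Bellman-Ford applies directly.

### Windows

Let $C$ and $Z$ be distinct cycles that share an edge. An *ear* is a nonempty subpath of $Z$ whose two endpoints lie on $C$, and which has no other vertex and no edge in common with $C$. The ears partition $Z\setminus C$. If an ear $Q$ runs from $b$ to $a$, let $Q^\circ$ be the cycle formed by $Q$ and the path from $a$ to $b$ along $C$.

**Lemma 2.** *If $C$ and $Z$ are both negative, then $Q^\circ$ is negative for some ear $Q$.*

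*Proof.* Write $\chi$ for edge incidence vectors. The vector $\sum_Q\chi(Q^\circ)-\chi(Z)$ satisfies flow conservation and vanishes outside $C$. So it equals $m\chi(C)$ for some $m$. Evaluating it on an edge of $C\setminus Z$ shows that $m\ge0$. Thus $\sum_Q r(Q^\circ)=r(Z)+m\,r(C)<0$. □

If $C$ is forbidden, then $Q^\circ$ is not, because it meets $C$ and differs from $C$. It may violate the cap, however. We turn that obstacle into information about $Z$.

Until the end of the proof of Theorem 1, suppose that a new cycle exists, and let $Z$ be one with the fewest edges. Let $\mathcal F_Z$ be the set of forbidden cycles that share an edge with $Z$.

**Lemma 3.** *For each $C\in\mathcal F_Z$, there is a subpath $W_C$ of $Z$ with $Z\cap C\subseteq W_C$ and $|W_C|\le|C|-1$.*

*Proof.* Take an ear $Q$ for which $Q^\circ$ is negative. If $|Q^\circ|<|Z|$, then $Q^\circ$ would be a new cycle with fewer edges than $Z$. So $|Z|\le|Q^\circ|\le|Q|+|C|-1$, and we take $W_C=Z\setminus Q$. □

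We call $W_C$ the *window* of $C$. Number the edges of $Z$ in order as $f_1,\dots,f_h$. For $C\in\mathcal F_Z$, let $I_C$ be the smallest interval of integers containing every $j$ with $f_j\in C$. Let $\mathcal O_j=\{C\in\mathcal F_Z: j\in I_C\}$.

A random edge of $C$ avoids $Z$ with probability $|C\setminus Z|/|C|$. The next lemma is the key step. It shows that these probabilities cannot all be small for cycles that are in use at the same time.

**Lemma 4.** *For every $j$,*

$$\prod_{C\in\mathcal O_j}\frac{|C|}{|C\setminus Z|}\le L^4.$$

*Proof.* We first consider the windows through one edge.

**Claim:** For each edge $f$ of $Z$, the product of $|C|/|C\setminus Z|$ over all $C$ with $f\in W_C$ is at most $L^2$.

**Proof:** Cut each such window at the tail of $f$. This gives a possibly empty part $W_C^-$ before $f$ and a part $W_C^+$ starting with $f$. Let $c_C^\pm=|W_C^\pm\cap C|$ and $g_C=|C\setminus Z|$. Then

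$$\frac{|C|}{g_C}=1+\frac{c_C^-+c_C^+}{g_C}\le\Big(1+\frac{c_C^-}{g_C}\Big)\Big(1+\frac{c_C^+}{g_C}\Big).\tag{1}$$

By Lemma 3,

$$g_C=|C|-|W_C\cap C|\ge1+|W_C\setminus C|.\tag{2}$$

The paths $W_C^+$ are nested. Order the cycles as $C_1,\dots,C_m$ so that these paths are nondecreasing, and put $T_i=1+c^+_{C_1}+\dots+c^+_{C_i}$, with $T_0=1$. The window of $C_i$ contains all the edges counted by $c^+_{C_1},\dots,c^+_{C_{i-1}}$. Because the forbidden cycles are disjoint, these edges are distinct and lie outside $C_i$. So (2) gives $g_{C_i}\ge T_{i-1}$, and

$$\prod_{i=1}^m\Big(1+\frac{c^+_{C_i}}{g_{C_i}}\Big)\le\prod_{i=1}^m\frac{T_i}{T_{i-1}}=T_m\le1+|W_{C_m}|\le L.$$

The paths $W_C^-$ are also nested. Using their order gives the same bound for the other factors in (1). ■

Now let $C\in\mathcal O_j$. If $f_1\notin W_C$, then the indices of the edges of $W_C$ form an interval containing $I_C$, so $f_j\in W_C$. Thus every cycle in $\mathcal O_j$ has $f_1$ or $f_j$ in its window. All factors are at least 1, so two applications of the claim prove the lemma. □

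### Choosing the edges to delete

We give each forbidden cycle a list of candidates for deletion, using two-point sampling (Chor and Goldreich 1989). Fix a prime $p$ with $2kL\le p\le4kL$. Number the edges of each forbidden cycle $C$ from $0$ to $|C|-1$. A *seed* is a pair of integers $(\alpha,\beta)$ with $0\le\alpha<p$ and $1\le\beta<p$. For each *rank* $\rho\in\{1,\dots,p\}$, let $e_C(\rho)$ be the edge of $C$ numbered

$$\big((\alpha+\beta\rho)\bmod p\big)\bmod|C|.$$

Every edge of $C$ appears in this list. For $C\in\mathcal F_Z$, let $\rho_C$ be the least rank with $e_C(\rho_C)\notin Z$. Let $q$ be a positive integer constant, chosen later, and set

$$B=(2L^4)^q\cdot3^{\lceil2k/q\rceil}.$$

**Lemma 5.** *For some seed, $\prod_{C\in\mathcal O_j}\rho_C\le B$ holds for all $j$ simultaneously.*

*Proof.* Let $\mu_C$ be the fraction of residues modulo $p$ that are mapped to $C\setminus Z$. Each edge of $C$ receives at least $p/|C|-1$ residues, so $\mu_C\ge(1-\frac1{2k})\,|C\setminus Z|/|C|$. Since $(1-\frac1{2k})^k\ge\frac12$, Lemma 4 gives

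$$\prod_{C\in\mathcal O_j}\mu_C^{-1}\le2L^4\quad\text{for all }j.\tag{3}$$

Choose the seed uniformly at random, fix $C$, and write $\mu=\mu_C$. The residues at two different ranks form a uniformly random pair of distinct residues. So the events $e_C(\rho)\notin Z$ have probability $\mu$ and nonpositive pairwise covariances. By Chebyshev's inequality, $\Pr[\rho_C>m]\le(1-\mu)/(\mu m)$ for integers $1\le m\le p$. For larger $m$, the probability is zero. Since $\lfloor x\rfloor\ge x/2$ for real $x\ge1$,

$$\Pr[\rho_C>x]\le\frac{2(1-\mu)}{\mu x}.$$

Let $Y_C=\max\{0,\ln(\rho_C\,\mu^q)\}$. Then

$$\mathbb E[Y_C]=\int_0^\infty\Pr\big[\rho_C>\mu^{-q}\exp(y)\big]\,dy\le2(1-\mu)\mu^{q-1}\le\frac2q.$$

The last step uses $q(1-\mu)\mu^{q-1}\le(1-\mu)(1+\mu+\dots+\mu^{q-1})\le1$.

By linearity of expectation, some seed has $\sum_{C\in\mathcal F_Z}Y_C\le2k/q$. For this seed, multiply the inequalities $\rho_C\le\mu_C^{-q}\exp(Y_C)$ over $\mathcal O_j$ and apply (3). □

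### The pricing algorithm

A *status vector* $\sigma$ marks each forbidden cycle as *waiting*, *closed*, or *open with rank $\rho$* for some $\rho\in\{1,\dots,p\}$. It is *admissible* if the product of the ranks of its open cycles is at most $B$.

For every seed and every source $s\in V$, the algorithm searches over states $(v,i,\sigma)$. Here $v$ is the current vertex, $i\le L$ counts the edges used, and $\sigma$ is admissible. The search starts at $v=s$ and $i=0$, with all cycles waiting. There are three moves.

1. **Open** a waiting cycle with any rank that keeps $\sigma$ admissible, at no cost.
2. **Close** an open cycle, at no cost.
3. **Traverse** an edge $f$ out of $v$ at cost $r(f)$, increasing $i$ by one. If $f$ belongs to a forbidden cycle $C$, then $C$ must be open with a rank $\rho$ such that $f\ne e_C(\rho)$.

The state graph is acyclic, so we can generate its reachable part and compute minimum costs by dynamic programming. If a state $(s,i,\sigma)$ has negative cost, we decompose the corresponding closed walk and return a negative cycle from it. If this never happens, we report that no new cycle exists.

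*Proof of Theorem 1.* Along any sequence of moves, each forbidden cycle $C$ is opened at most once. If it is opened with rank $\rho$, the walk never uses $e_C(\rho)$. If it is never opened, the walk uses none of its edges. So every closed walk found is safe, and any returned cycle is new.

Conversely, suppose a new cycle exists. Take $Z$ as above, the seed from Lemma 5, and the tail of $f_1$ as the source. Traverse $Z$. Open each $C\in\mathcal F_Z$ with rank $\rho_C$ just before the first edge indexed by $I_C$, and close it just after the last. The open cycles always form a subset of some $\mathcal O_j$, so every status vector is admissible. Every traversal is allowed because $e_C(\rho_C)\notin Z$. The search therefore reaches a state at the source with negative cost.

It remains to count admissible vectors. Let $\pi(\sigma)$ be the product of the open ranks, and let $\zeta(\gamma)=\sum_{\rho\ge1}\rho^{-\gamma}$. For any $\gamma>1$, the number of admissible vectors is at most

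$$\sum_{\text{all }\sigma}\Big(\frac B{\pi(\sigma)}\Big)^{\gamma}\le B^\gamma\big(2+\zeta(\gamma)\big)^k\le3^\gamma(2L^4)^{q\gamma}\Big(3^{2\gamma/q}\big(2+\zeta(\gamma)\big)\Big)^k.$$

(This estimate is known as Rankin's trick.) Choose $\gamma$ so that $\zeta(\gamma)<1+\varepsilon/2$. Then choose $q$ so that the last base is at most $3+\varepsilon$. The numbers of seeds, sources, pairs $(v,i)$, and moves per state are all polynomial. □

*Proof of Theorem 2.* Use any one seed, and now call a status vector admissible if at most one cycle is open, with any rank. There are at most $2^k(1+kp)$ such vectors. As before, any returned cycle is new.

Suppose a new cycle exists. This time, choose $Z$ to have the fewest *free* edges, meaning edges in no forbidden cycle. Let $C$ be a forbidden cycle sharing an edge with $Z$. The first edge of every ear is free, since it leaves a vertex of $C$ and is not in $C$.

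By Lemma 2, some $Q^\circ$ is negative, and it is new because there is no cap. Its free edges are those of $Q$. By the choice of $Z$, there is no other ear, so $Z\cap C$ is a single subpath of $Z$.

The cycle $Z$ has a free edge, because it is not forbidden and the forbidden cycles are disjoint. Starting at that edge, the search can traverse $Z$ with at most one cycle open at a time. □

## 5 Consequences and Limits

Throughout this section, $\varepsilon>0$ is fixed.

### Many columns, chains, and paths

Adding each returned cycle to $\mathcal F$ and repeating gives the following.

**Corollary 1.** *One can list $k$ negative cycles with at most $L$ edges, or all of them if there are fewer, in time $O^*((3+\varepsilon)^k)$. Without a cap, time $O^*(2^k)$ suffices. Both bounds are polynomial for $k=O(\log n)$.*

Long lists are also affordable when a few vertices meet all their members.

**Corollary 2.** *Given $\tau\ge1$ vertices that together meet every forbidden cycle, the restricted pricing problem can be solved in time $O^*((4+4k/\tau)^\tau)$.*

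*Proof.* Assign each forbidden cycle to one of the given vertices on it, forming groups of sizes $k_1,\dots,k_\tau$. Apply Lemma 1 to the surviving members of each group in turn. This gives at most $\prod_i(1+k_i)\le(1+k/\tau)^\tau$ instances, each with at most $\tau$ forbidden cycles. Apply Theorem 1 with $\varepsilon=1$. □

Chain pricing is NP-complete, and the loop-avoiding search of Plaut et al. (2016a) can miss a negative chain, as the same authors later showed (2016b). Call a cycle of pairs with at most $K$ edges a *loop*.

**Corollary 3.** *Suppose there are $\ell$ negative loops. Given any list of forbidden chains, one can find a negative chain with at most $K$ vertices outside the list, or report that none exists, in time $O^*((3+\varepsilon)^\ell)$. The time is polynomial in the length of the list, and $\ell$ need not be known.*

*Proof.* List the negative loops one at a time until none remain. For each altruist $a$, take the graph on $P\cup\{a\}$ with the edges back to $a$, and use cap $K$. Forbid the negative loops and the listed chains from $a$. The new cycles are exactly the required chains from $a$. All forbidden chains pass through $a$, so Lemma 1 yields polynomially many instances with at most $\ell+1$ forbidden cycles each. Apply Theorem 1. □

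**Corollary 4.** *In a directed graph with integer weights and $\ell$ negative cycles, a minimum-weight simple path from $s$ to $t\neq s$ can be found in time $O^*(2^\ell)$. If the path may use at most $h$ edges, time $O^*((3+\varepsilon)^\ell)$ suffices.*

*Proof.* Delete the edges into $s$ and out of $t$. List and forbid all remaining negative cycles. Add an edge $(t,s)$ of weight $-\theta$. A new cycle with at most $h+1$ edges exists exactly when some path from $s$ to $t$ with at most $h$ edges has weight below $\theta$. Use binary search on $\theta$, taking $h=n-1$ in the uncapped case. □

### Lower bounds

Suppose some vertices of a directed graph carry a color. A path is *rainbow* if no color occurs on it twice. The rings of Example 1 let one forbidden cycle simulate one color.

**Lemma 6.** *Let $D$ be a directed graph in which $k$ colors occur, with distinct uncolored vertices $s,t$ and no edge $(t,s)$. In polynomial time, one can build a weighted graph whose negative cycles are $k$ disjoint rings and one further cycle for each rainbow path from $s$ to $t$.*

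*Proof.* For each color, build a ring whose ports are the vertices of that color. Keep each uncolored vertex $x$, with $x^{\rm in}=x^{\rm out}=x$. Replace each edge $(x,y)$ by $(x^{\rm out},y^{\rm in})$. Its weight is $N-1$ if $y$ is on a ring with $N$ ports, and $0$ if $y$ is uncolored. Add $(t,s)$ with weight $-1$.

Consider a cycle other than a ring. Each of its visits to a ring enters at some $y^{\rm in}$, paying $N-1$, and leaves at some $x^{\rm out}$. The visit uses at most $N-1$ edges of weight $-1$, with equality exactly when $x=y$. So it contributes $0$ if $x=y$ and at least $1$ otherwise.

Hence the cycle is negative exactly when it uses $(t,s)$ and every visit has $x=y$. Such a visit occupies every vertex of its ring, so no ring is visited twice. These cycles therefore correspond exactly to the rainbow paths from $s$ to $t$. □

**Theorem 3.** *The following hold even without a cap. Let $g$ be any positive, nondecreasing, unbounded function computable in polynomial time.*

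*(a) Unless FPT = W[1], restricted pricing cannot be solved in time $O^*(2^{k/g(k)})$.*

*(b) Unless FPT = W[1], no polynomial-time algorithm always lists $\lceil g(n)\log_2n\rceil$ negative cycles, or all of them if there are fewer.*

*(c) An $O^*(c^k)$ algorithm for restricted pricing gives an $O^*(c^u)$ algorithm for Set Cover with $u$ elements and sets of arbitrary size.*

The proof, in Appendix A, combines Lemma 6 with known kinds of encodings. Kowalik and Lauri (2016) reduce Set Cover to colored path problems. The argument from a logarithmic parameter to FPT = W[1] is the one used by Koana and Kumabe (2026). They also report $O^*(2^u)$ as the best known bound for general Set Cover, so improving the base in Theorem 2 would improve that bound.

Finally, the negative cycles of a graph correspond to the vertices of its polyhedron of nonnegative circulations of weight $-1$ (Boros et al. 2011). Theorem 2 thus finds $k$ vertices of such a polyhedron in fixed-parameter time. Unless FPT = W[1], this does not extend to all polyhedra (proof in Appendix A).

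**Theorem 4.** *Given a possibly unbounded polyhedron, described by linear constraints, and $k$ of its vertices, deciding whether it has another vertex is W[1]-hard with parameter $k$.*

## 6 Conclusions & Future Research

We determined the cost of combining Bellman-Ford pricing with branching on cycles, up to the base of the exponential and assuming FPT ≠ W[1]. Each forbidden cycle costs a constant factor, whatever its length and whatever the cap. The same upper bound holds for each negative loop in chain pricing.

We do not know whether the base for capped pricing can be lowered from $3+\varepsilon$ to $2$. The polynomial factor in Theorem 1 is also large. Since the search returns only new cycles for every value of $B$, a solver could start with a small $B$ and raise it only when nothing is found. Whether this is competitive with edge branching on real exchanges remains to be tested.

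## A Extra Proofs

*Proof of Theorem 3.* For (a) and (b), we reduce from finding a clique of size $\kappa\ge2$ in an undirected graph $H$ with at least one edge. Add isolated vertices so that $V(H)=\{0,1\}^b$. The colors are the tuples $(i,j,z,x)$ with distinct $i,j\in\{1,\dots,\kappa\}$, $1\le z\le b$, and $x\in\{0,1\}$. There are $k=2\kappa(\kappa-1)b$ of them.

The graph $D$ is a series of stages from $s$ to $t$, joined at uncolored vertices. Each stage offers a choice of internally disjoint paths.

- For each $i$, stage $i$ has a path for every $u\in V(H)$. Its inner vertices have the colors $(i,j,z,u_z)$ for all $j\ne i$ and all $z$.
- For each $i<j$, stage $(i,j)$ has a path for every ordered pair $(v,v')$ of adjacent vertices. Its inner vertices have the colors $(i,j,z,1-v_z)$ and $(j,i,z,1-v'_z)$ for all $z$.

A path from $s$ to $t$ is rainbow exactly when each stage $(i,j)$ chooses the two vertices chosen in stages $i$ and $j$. So a rainbow path exists exactly when $H$ has a $\kappa$-clique. Apply Lemma 6 and forbid the rings. The resulting graph has polynomial size and $n\ge2^b$ vertices.

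If $g(b)<2\kappa^2$, then $b$ is bounded by a computable function of $\kappa$, and we solve the instance by brute force. Otherwise, $k/g(k)\le k/g(b)\le b$, so an algorithm as in (a) decides the instance in polynomial time. Also, $g(n)\log_2n\ge2\kappa^2b>k$, so an algorithm as in (b) returns more than $k$ cycles exactly when the clique exists. Either algorithm would give FPT = W[1].

For (c), suppose at most $m\le u$ sets may be chosen and every element lies in some set. Create a vertex $(S,x,i,j)$ of color $x$ for each set $S$, element $x\in S$, $1\le i\le u$, and $1\le j\le m$. Give it edges to all vertices $(S,x',i+1,j)$ and $(S',x',i+1,j+1)$. Join $s$ to the vertices with $i=j=1$, and join the vertices with $i=u$ to $t$.

A rainbow path from $s$ to $t$ lists all $u$ elements using at most $m$ sets. Conversely, a cover gives such a path by listing the elements set by set. Lemma 6 now gives an equivalent instance with $k=u$. □

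*Proof of Theorem 4.* Given an undirected graph $H$ and a clique size $k\ge2$, take variables $\lambda$, $t_i$, and $z_{iu}$ for $1\le i\le k$ and $u\in V(H)$. Impose

$$z_{iu}\ge0,\qquad\sum_u z_{iu}=\lambda,\qquad t_i\ge z_{iu}-\lambda,\qquad\frac\lambda2+\sum_it_i=1.$$

Also impose $z_{iu}+z_{jv}\le\lambda$ whenever $i\ne j$ and $u,v$ are equal or nonadjacent. The face $\lambda=0$ is a simplex with $k$ vertices $y^1,\dots,y^k$, where $y^i$ has $t_i=1$. These are the given vertices.

A clique $u_1,\dots,u_k$ gives the feasible point with $\lambda=2$, $z_{iu_i}=2$, and all other coordinates zero. It is the only point of the face defined by $z_{iu}=0$ for $u\ne u_i$ and $t_i=z_{iu_i}-\lambda$. So it is another vertex.

Conversely, let $x$ be a vertex with $\lambda>0$. Suppose $t_i>\max_uz_{iu}-\lambda$ for some $i$. Then $(1+\eta)x-\eta y^i$ is feasible for small $\eta>0$, and $x$ lies strictly between that point and $y^i$. This is impossible. Hence $t_i=\max_uz_{iu}-\lambda$ for all $i$, and

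$$\sum_i\big(\lambda-\max_uz_{iu}\big)=\frac\lambda2-1<\frac\lambda2.$$

Every term is nonnegative, so each $i$ has a vertex $u_i$ with $z_{iu_i}>\lambda/2$. The pair constraints force $u_1,\dots,u_k$ to be a clique. □
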